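# The Complexity of Post-clustering Inference under Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** González-Delgado *et al.* [9] extended the selective test of Gao *et al.* [8] for a difference between cluster means to dependent observations. They obtained a computable $p$-value when the covariance $\mathbf U$ between the $n$ observations is compound symmetric. We ask whether this restriction comes from the method or from the problem. An exact $p$-value exists for every known $\mathbf U$, so the question is computational, and we answer it with a dichotomy. For hierarchical clustering with average, weighted, Ward, centroid or median linkage, the $p$-value is computable in polynomial time if all differences between two observations have the same variance. For every other dependence structure, with polynomially many features, it is #P-hard to compute, and it is NP-hard to tell whether it is below $2^{-n}$ or above $1-2^{-n}$. For stationary observations, compound symmetry is therefore the exact boundary of tractability, unless P = NP. The obstruction extends to all tests that are valid under the same conditioning.

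## 1 Introduction

When clusters are estimated and compared on the same data, a valid test has to account for their selection [7]. Gao *et al.* [8] did so for independent Gaussian observations. Their $p$-value is the tail of a $\chi_p$ distribution truncated to a subset of the half-line, and they computed that subset in polynomial time for most of the usual linkages. Later work treated $k$-means [5] and unknown covariance between features [4, 16], still for independent observations.

Motivated by simulations of protein structures, González-Delgado *et al.* [9] considered the matrix normal model
$$\mathbf X\sim\mathcal{MN}_{n\times p}(\boldsymbol\mu,\mathbf U,\boldsymbol\Sigma),\tag{MN}$$
where $\mathbf U$ is the covariance between observations and $\boldsymbol\Sigma$ the covariance between features. They proved that the independence property used in [8] holds for all pairs of groups exactly when $\mathbf U$ is compound symmetric. They expected a tractable $p$-value to be much harder to obtain for other matrices [9, Section 6]. Their result rules out one argument, which leaves the following question: *for which $\mathbf U$ can the exact selective $p$-value be computed efficiently, by any method?*

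We show that, for five standard linkages, the answer is the class of matrices that Huynh and Feldt [10] identified for repeated measures designs. This class reduces to compound symmetry when the observations have equal variances. Every dependence structure outside it is intractable. An arbitrarily weak autocorrelation is enough, and so is a single observation whose variance differs from the others.

This may be surprising, because the truncation set is one-dimensional. Such sets are commonly computed by walking along the line [11], also for clustering with a general covariance [13], or are handled by importance sampling [8, 9]. We prove that under dependence the truncation set can encode the solutions of any Boolean circuit.

The construction draws on three earlier ideas. Balcan *et al.* [1] made a hierarchical algorithm bisect the range of a parameter of its *linkage*, which gives exponentially many dendrograms. Dhulipala *et al.* [6] simulated circuits with average linkage on weighted graphs. Bateni *et al.* [2] proved CC-hardness of centroid linkage in Euclidean space, and considered a central cluster that absorbs its neighbors one at a time. In our setting the linkage is fixed and the data move in a way that we cannot choose: $\mathbf U$ imposes the velocities, and the data impose their common direction. Moreover, a $p$-value depends on the truncation set far away from the observed data.

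We proceed in three parts:

- Section 2 defines the exact $p$-value for arbitrary $\mathbf U$ and gives the tractable cases.
- Section 3 presents the encoding of circuits, the dichotomy, and its extension to other tests.
- Section 4 discusses the scope of the results. All proofs are in Appendix A.

## 2 Exact selective inference under general dependence

### 2.1 Problem setting and González-Delgado *et al.*'s approach

Assume (MN), with $\mathbf U$ and $\boldsymbol\Sigma$ known and positive definite. For disjoint non-empty groups $\mathcal G_1,\mathcal G_2\subset[n]$, let
$$\nu_i=\mathbb 1\{i\in\mathcal G_1\}/|\mathcal G_1|-\mathbb 1\{i\in\mathcal G_2\}/|\mathcal G_2|.$$
Given a clustering algorithm $\mathcal C$, we say that the pair is *selected* at $\mathbf x$ if $\mathcal G_1,\mathcal G_2\in\mathcal C(\mathbf x)$. The goal is to test, conditionally on selection,
$$\boldsymbol\mu^T\nu=0.\tag{H0}$$

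Here $\mathcal C$ is hierarchical agglomerative clustering of the rows $x_i$, with squared Euclidean distance. It starts from singletons and merges the two least dissimilar clusters until $K\ge2$ remain. Ties are broken by the lexicographic order of the index sets.

The average, weighted, Ward, centroid and median linkages will be called *linear*, since they follow a linear Lance–Williams update. They have a common description. Each cluster $A$ carries probability weights $\omega^A$ on its members. These are uniform, except for the weighted and median linkages, where $\omega^{A\cup B}=(\omega^A+\omega^B)/2$. With $c_A=\sum_i\omega^A_ix_i$, the dissimilarity is
$$d(A,B)=\kappa(|A|,|B|)\,\|c_A-c_B\|^2+v_A+v_B.\tag{1}$$
Here $\kappa(k,l)=2kl/(k+l)$ for Ward linkage, and $\kappa=1$ otherwise. Also $v_A=\sum_i\omega_i^A\|x_i-c_A\|^2$ for the average and weighted linkages, and $v_A=0$ otherwise.

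Let $\mathbf V=(\nu^T\mathbf U\nu)\boldsymbol\Sigma$ and $\|z\|_{\mathbf V}^2=z^T\mathbf V^{-1}z$. The test of [9] uses the statistic $\|\mathbf X^T\nu\|_{\mathbf V}$. It conditions on the direction of $\mathbf X^T\nu$ and on $(\mathbf I_n-\nu\nu^T/\|\nu\|^2)\mathbf X$. The latter is independent of $\mathbf X^T\nu$ for all pairs of groups if and only if $\mathbf U$ belongs to the class $\mathcal{CS}(n)$ of compound symmetric matrices [9, Proposition 2.1].

### 2.2 An exact $p$-value for arbitrary $\mathbf U$

The oblique projection of Lee *et al.* [12] restores independence for every $\mathbf U$ without changing (H0). For a matrix $\mathbf x$ with $z=\mathbf x^T\nu\ne0$, put
$$w=\frac{\mathbf U\nu}{\nu^T\mathbf U\nu},\qquad \mathbf x(t)=\mathbf x+t\,wz^T\quad(t>-1).\tag{2}$$
We call $\{\mathbf x(t):t>-1\}$ the *half-line* of $\mathbf x$. To know it is to know the direction of $z$ and the matrix $(\mathbf I_n-w\nu^T)\mathbf x$, which is sufficient for $\boldsymbol\mu$ under (H0). The truncation set is
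$$\mathcal T(\mathbf x)=\{t>-1:\mathcal G_1,\mathcal G_2\in\mathcal C(\mathbf x(t))\}.$$
With $\phi=\|z\|_{\mathbf V}$, define
$$p_{\mathbf U}(\mathbf x)=\mathbb P\big(\chi_p\ge\phi\;\big|\;\chi_p/\phi-1\in\mathcal T(\mathbf x)\big).\tag{p-U}$$
We set $p_{\mathbf U}=1$ if $z=0$ or if $\mathcal T(\mathbf x)$ is negligible.

A test is *conditionally valid* at level $\alpha$ if, under (H0), its rejection probability given selection and the half-line of $\mathbf X$ is almost surely at most $\alpha$. The next statement is the standard argument of [7, 8, 12].

**Proposition 2.1.** *Under (H0), $p_{\mathbf U}(\mathbf X)$ is uniform given selection and the half-line of $\mathbf X$. Among conditionally valid tests, rejecting when $p_{\mathbf U}\le\alpha$ maximizes the conditional power on the half-lines where $z^T\mathbf V^{-1}\boldsymbol\mu^T\nu>0$.*

### 2.3 Tractable cases

**Definition 2.1** (Huynh and Feldt [10]). A positive definite matrix $\mathbf U$ belongs to $\mathcal{HF}(n)$ if $U_{ii}+U_{jj}-2U_{ij}$ has the same value for all $i\ne j$.

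Equivalently, $\mathbf U=\lambda\mathbf I_n+a\mathbf 1^T+\mathbf 1a^T$ for some $\lambda>0$ and $a\in\mathbb R^n$. The members of $\mathcal{HF}(n)$ with constant diagonal form $\mathcal{CS}(n)$.

From now on, inputs to algorithms are rational and written in binary. To *compute* $p_{\mathbf U}$ means to return it within $2^{-N}$, where $N$ is given in unary.

**Proposition 2.2.** *The $p$-value (p-U) can be computed in polynomial time*

1. *for the linear linkages if $\mathbf U\in\mathcal{HF}(n)$, in which case it is given by the closed form in [9, Theorem 2.2];*
2. *for single and complete linkage, whatever $\mathbf U$ is.*

The first part is essentially due to [8]. It holds because, for $\mathbf U\in\mathcal{HF}(n)$, the motion (2) translates each cluster rigidly. For other matrices, (2) can deform a cluster and change the merges inside it.

## 3 Intractable dependence structures

### 3.1 Truncation sets encode Boolean circuits

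**Assumption 3.1.** The linkage is linear, $\mathbf U\notin\mathcal{HF}(n)$, and either $K\ge3$ or $p\ge n$. We write $m=\min(p,n-K+2)$.

A *circuit* has nodes $1,\dots,M$ carrying bits $\beta_1,\dots,\beta_M$. The first $r$ nodes are inputs, where $1\le r<M$. Each later node is the NAND of two earlier nodes, possibly equal. We write $f(j)=\beta_M$ for the output on the input $j=\sum_{k\le r}2^{r-k}\beta_k$.

**Theorem 3.1.** *Let Assumption 3.1 hold. Given $\mathbf U$, a circuit with $M\le m/4$ nodes and $\gamma\in(0,1/4]$, one can compute, in time polynomial in $p$ and in the length of these inputs, groups $\mathcal G_1,\mathcal G_2$, a matrix $\mathbf x\in\mathbb Q^{n\times p}$ and rationals $0<\tau\le2^{-r}\gamma$ and $\delta>0$ with the following property. The set $T=\{s:\tau s\in\mathcal T(\mathbf x)\}$ satisfies*
$$\bigcup_{f(j)=1}[j+\gamma,\,j+1-\gamma]\;\subset\;T\cap(-\infty,2^r]\;\subset\;\bigcup_{f(j)=1}[j-\gamma,\,j+1+\gamma].\tag{3}$$
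*The same holds for every matrix whose entries are within $\delta$ of those of $\mathbf x$.*

The data in the proof are close to a regular simplex. One cluster grows a point at a time, and at the $k$-th round it chooses between two candidates that stand for the two values of $\beta_k$. Its first $r$ choices read the binary digits of $s$, and the later ones evaluate the gates. The output decides whether the cluster also absorbs $\mathcal G_2$. A separate geometric argument excludes all $s\le-\gamma$.

For $\mathbf U\in\mathcal{HF}(n)$, the truncation set has polynomially many connected components. This fails for every other matrix.

**Corollary 3.2.** *Let Assumption 3.1 hold with $m\ge8$. There are a pair of groups and a mean $\boldsymbol\mu$ such that, with probability at least $0.99$ under (MN), the pair is selected and $\mathcal T(\mathbf X)$ has at least $2^{\lfloor m/4\rfloor-2}$ connected components.*

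No complexity assumption is involved here. For the sizes of the protein data in [9], namely $n=2000$, $p=276$ and $K=6$, the bound is $2^{67}$.

### 3.2 The dichotomy

We now fix one dependence structure and let the sample size grow.

**Assumption 3.2.** A linear linkage and $K\ge2$ are fixed. The matrices $\mathbf U^{(n)}$ are the leading $n\times n$ blocks of one infinite matrix. The matrix $\boldsymbol\Sigma^{(n)}$ has order $p_n\ge n^c$ for some $c>0$, with $p_n\ge n$ if $K=2$. Both matrices are rational, positive definite and computable in time polynomial in $n$.

The input is then only a matrix $\mathbf x\in\mathbb Q^{n\times p_n}$ and two of its clusters.

**Theorem 3.3.** *Let Assumption 3.2 hold. If $\mathbf U^{(n)}\in\mathcal{HF}(n)$ for all $n$, then (p-U) can be computed in polynomial time. Otherwise,*

1. *it is NP-hard to distinguish $p_{\mathbf U}(\mathbf x)\le2^{-n}$ from $p_{\mathbf U}(\mathbf x)\ge1-2^{-n}$;*
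2. *computing $p_{\mathbf U}(\mathbf x)$ is #P-hard under Turing reductions.*

By the first statement, carrying out the test at any fixed level is NP-hard. Unless $\mathrm{NP}\subset\mathrm{BPP}$, no polynomial-time Monte Carlo method can estimate $p_{\mathbf U}$ within $0.49$, with probability $2/3$, on all inputs.

**Remark 3.1** (Stationary). A stationary process has a constant diagonal. Unless P = NP, it is therefore tractable if and only if it is compound symmetric. In particular, every AR(1) process with a rational coefficient $\rho\ne0$ is intractable.

**Remark 3.2** (Diagonal). For $n\ge3$, the only diagonal matrices in $\mathcal{HF}(n)$ are the multiples of $\mathbf I_n$. Independent observations with variances $1.001,1,1,\dots$ already give an intractable problem.

### 3.3 Other valid tests

One may give up (p-U) and settle for validity. For example, one can also condition on the whole sequence of merges, in the spirit of [5]. One can also run an exact Monte Carlo test on the half-line [3], or report an upper bound on the $p$-value [14]. All these tests are conditionally valid. They need not approximate $p_{\mathbf U}$, so Theorem 3.3 does not cover them. The next result does.

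**Theorem 3.4.** *Consider the intractable case of Theorem 3.3. To every Boolean formula $\psi$ one can associate, in polynomial time, a pair of groups and a sampler for a random matrix $\mathbf Y$ at which the pair is selected, such that:*

1. *if $\psi$ is satisfiable, then $p_{\mathbf U}(\mathbf Y)\le2^{-n}$ surely;*
2. *otherwise, every conditionally valid test of level $\alpha$ rejects at $\mathbf Y$ with probability at most $\alpha+o(1)$, as the length of $\psi$ grows.*

*The sampler returns the first $N$ binary digits of the entries of $\mathbf Y$, up to $2^{-N}$ in total variation, in time polynomial in $N$ and in the length of $\psi$.*

Take a conditionally valid test that runs in polynomial time on these data, and let $\alpha'>\alpha$. If it rejected with probability at least $\alpha'$ for all long satisfiable formulas, it would give a BPP algorithm for satisfiability. So, unless $\mathrm{NP}\subset\mathrm{BPP}$, there are infinitely many instances where it rejects with probability below $\alpha'$ although the exact $p$-value is at most $2^{-n}$.

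## 4 Discussion

Compound symmetry appeared in [9] as the condition under which one proof of validity goes through. Our results show that, for stationary observations and linear linkages, it is a property of the problem itself. They also change the ranking of the linkages. Complete linkage, which is treated by Monte Carlo in [8, 9], is tractable under every dependence structure, whereas the five linear linkages are tractable only in the Huynh–Feldt class.

These are worst-case results, like the running time bounds of [8]. The hard data are nearly tied, and one of the tested clusters is a singleton. Corollary 3.2 shows that such data are typical for some means, but we do not claim that Monte Carlo methods are inaccurate on ordinary data. The expected complexity when $\boldsymbol\mu=0$ remains open.

The number of features also has to grow. For fixed $K\ge3$, the number of components is superpolynomial as soon as $p/\log n\to\infty$. We do not settle the case of bounded $p$, nor the case $K=2$ with $p<n$.

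## A Proofs

### A.1 Proofs of Section 2

**Proof of Proposition 2.1.** Since $(\mathbf I_n-w\nu^T)\mathbf U\nu=0$, the matrix $(\mathbf I_n-w\nu^T)\mathbf X$ is independent of $z=\mathbf X^T\nu\sim\mathcal N_p(\boldsymbol\mu^T\nu,\mathbf V)$. Given the half-line, $\|z\|_{\mathbf V}$ therefore has a density proportional to
$$\varphi^{p-1}e^{-\varphi^2/2+\vartheta\varphi},\qquad\vartheta=z^T\mathbf V^{-1}\boldsymbol\mu^T\nu/\|z\|_{\mathbf V}.$$
Selection truncates this density to a set that depends only on the half-line. Under (H0) we have $\vartheta=0$, and $p_{\mathbf U}$ is the survival function of the truncated law at the observed value. Hence it is uniform. For $\vartheta>0$ the likelihood ratio increases with $\varphi$, and the Neyman–Pearson lemma applies. ∎

**Proof of Proposition 2.2.** If $\mathbf U=\lambda\mathbf I_n+a\mathbf 1^T+\mathbf 1a^T$, then $w$ equals $\nu/\|\nu\|^2$ plus a multiple of $\mathbf 1$. As $\mathcal C$ is translation invariant, (2) gives the same partitions as the perturbation used in [8, 9], and hence the same $p$-value.

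We recall the argument of [8, Section 3]. When the pair is selected, every merge takes place inside $\mathcal G_1$, inside $\mathcal G_2$, or inside the complement of their union. The dissimilarities inside these sets do not depend on $t$. By induction, $t\in\mathcal T(\mathbf x)$ if and only if the observed sequence of merges is repeated at $\mathbf x(t)$. This is a system of $O(n^3)$ quadratic inequalities in $t$.

For single and complete linkage, the output depends only on how the $\binom n2$ squared distances are ordered. These are quadratic in $t$, so the order changes at $O(n^4)$ points. It suffices to run $\mathcal C$ once in each of the resulting intervals.

In both cases $\mathcal T(\mathbf x)$ is, up to finitely many points, a union of polynomially many intervals. Their finite endpoints are roots of quadratics of polynomial bit length, so the intervals have length at least $2^{-\mathrm{poly}}$. Let $\varphi_0$ be their infimum on the scale of $\chi_p$. Then $p_{\mathbf U}$ is a ratio of integrals of $\varphi^{p-1}e^{-(\varphi^2-\varphi_0^2)/2}$, with denominator at least $2^{-\mathrm{poly}}$. The region where $\varphi^2-\varphi_0^2$ exceeds a suitable polynomial is negligible. On the rest, a Taylor expansion of the exponential of polynomial degree gives the required accuracy. ∎

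### A.2 Proof of Theorem 3.1

We first find a pair of groups that the motion (2) deforms.

**Lemma A.1.** *Let $\mathbf U\notin\mathcal{HF}(n)$ and $3\le m\le n$. One can find in polynomial time $I\subset[n]$ of size $m$ and $g\in I$ such that, for $\mathcal G_1=I\setminus\{g\}$ and $\mathcal G_2=\{g\}$, the vector $w$ is not constant on $\mathcal G_1$.*

**Proof.** The quantity $U_{ii}+U_{jj}-2U_{ij}$ differs on some two pairs that share an index. Let $I$ contain these three indices. Let $\mathbf U_I$ be the corresponding block, and let $\mathbf P$ be the centering matrix of $\mathbb R^I$. For each $g\in I$, the restriction of $\nu$ to $I$ is proportional to $\mathbf Pe_g$.

If $w$ is constant on $I\setminus\{g\}$, then $\mathbf U_I\mathbf Pe_g\in\operatorname{span}(e_g,\mathbf 1)$. Thus $\mathbf Pe_g$ is an eigenvector of the symmetric matrix $\mathbf P\mathbf U_I\mathbf P$. Suppose this holds for every $g\in I$. No two of the vectors $\mathbf Pe_g$ are orthogonal, so they share an eigenvalue $\lambda$. Then $U_{ii}+U_{jj}-2U_{ij}=2\lambda$ for all $i\ne j$ in $I$, a contradiction. ∎

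We fix such $I$ and $g$. The construction depends on a small parameter $\theta>0$, and we set $\tau=\theta^3$ and $\delta=\theta^7$.

A *constant* will mean a number that does not depend on $\theta$ and is at most $2^{\mathrm{poly}}$ in absolute value, for a fixed polynomial in $p$ and the input length. The notation $O(\cdot)$ hides constants. For instance, $2^m$, $1/\gamma$, the $w_i$ and the inverses of their non-zero differences are constants. Every requirement on $\theta$ below has the form $O(\theta)<1$. We can therefore take $\theta=2^{-\mathrm{poly}}$, and the construction runs in polynomial time.

**Step 1: roles of the observations.** Let $a$ maximize $w_i$ over $\mathcal G_1$. The identity $\nu^Tw=1$ reads
$$\frac1{m-1}\sum_{i\in\mathcal G_1}(w_i-w_g)=1,\qquad\text{so that}\qquad w_a-w_g\ge1.\tag{4}$$
In $\mathcal G_1\setminus\{a\}$ we choose an index $b$ and $M$ pairs $\{u_k^0,u_k^1\}$, all distinct. The other indices of $\mathcal G_1\setminus\{a\}$ are called *spare*. To make this choice, take a maximal family of disjoint pairs in $\mathcal G_1\setminus\{a\}$ whose two members have different values of $w$.

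- *Case I: the family has at least $r$ pairs.* Use $r$ of them as the pairs $1,\dots,r$. Choose $b$ and the other pairs arbitrarily. Set $\varepsilon=\theta^4$.
- *Case II: it has fewer.* At least $m-2r\ge2M+2$ indices are left uncovered, and by maximality they share one value $\bar w$. Choose all $M$ pairs among them. If $w_a\ne\bar w$, choose $b$ among them too. Otherwise choose $b$ with $w_b\ne\bar w$, which Lemma A.1 allows. Either way, $2\bar w-w_a-w_b\ne0$. Set $\varepsilon=\theta^5$.

We also *mark* one member of each of the first $r$ pairs.

**Step 2: the data.** Let $\rho_k=2^k$ for the weighted and median linkages, and $\rho_k=1$ for the others. If a cluster is grown from $\{a,b\}$ one point at a time, its weights are proportional to $1,1,\rho_1,\rho_2,\dots$

We define three symmetric matrices $\mathbf H,\mathbf F,\mathbf L$ indexed by $I$. Entries that are not specified are zero. First, $H_{au}=1$ for all $u\ne a$. Next, $\mathbf F$ is given by the following table.

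| Entry | Value |
|---|---|
| $F_{au}$, for $u$ in pair $k$ | $k$ |
| $F_{au}$, for $u$ spare | $3M$ |
| $F_{u_k^0u_k^1}$ | $3M/\rho_k$ |
| $F_{bg}$ | $M+1$ |
| $F_{ug}$, for $u$ the marked member of pair $k\le r$ | $1/\rho_k$ |
| $F_{u_M^1g}$ | $4M/\rho_M$ |

Put
$$\sigma_k=\begin{cases}2\,(w_{u_k^1}-w_{u_k^0})/(m-1)&\text{in Case I,}\\[2pt](2\bar w-w_a-w_b)(F_{u_k^1g}-F_{u_k^0g})&\text{in Case II.}\end{cases}$$
For $k\le r$ this is non-zero. By exchanging the names $u_k^0$ and $u_k^1$ if necessary, we make $\sigma_k<0$ for these $k$.

Define affine functions $\ell_k$ of $\beta_1,\dots,\beta_{k-1}$ as follows. For $k\le r$,
$$\ell_k=-\sigma_ks_k,\qquad\text{where}\quad s_k=\sum_{l<k}2^{r-l}\beta_l+2^{r-k}.$$
If node $k>r$ is the NAND of nodes $i$ and $j$,
$$\ell_k=(2+2^{r+1}|\sigma_k|)(\beta_i+\beta_j-3/2).$$
Write $\ell_k=\ell_{k0}+\sum_{l<k}\ell_{kl}\beta_l$. Set $L_{au_k^1}=\ell_{k0}$, and $L_{u_l^1u_k^1}=\ell_{kl}/\rho_l$ for $l<k$. Finally, let
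$$\mathbf E=-\theta\mathbf H+\theta^2\mathbf F+\varepsilon\mathbf L.$$

Let $Q$ be the Taylor polynomial of degree six of $u\mapsto\sqrt{1-u/2}$ at zero. The rows of $\mathbf x$ indexed by $I$ are those of $Q(\mathbf E)$, padded with zeros. Their Gram matrix is
$$\mathbf x_I\mathbf x_I^T=\mathbf I_m-\mathbf E/2+O(\theta^7).\tag{5}$$
If $K=2$, there are no other rows. If $K\ge3$, split the other $n-m\ge K-2$ indices into $K-2$ non-empty *remote* groups. Place all points of the $l$-th one at $l\Lambda e_1$, where $\Lambda$ is a large constant. We only use (5) and these positions up to $O(\theta^7)$, so the proof also covers all matrices within $\delta$ of $\mathbf x$.

Let $y_i=\langle x_i,z\rangle$ and $h=\|\nu\|^2=m/(m-1)$. On $I$, equation (5) gives
$$y=\nu+\tfrac{\theta}{2}\mathbf H\nu-\tfrac{\theta^2}{2}\mathbf F\nu+O(\theta^4).$$
In particular $\|z\|^2=\nu^Ty=h+O(\theta)$, so $z\neq0$. The vector $\mathbf H\nu$ equals $-1/(m-1)$ at $a$ and $1/(m-1)$ elsewhere. Hence, for $i\in\mathcal G_1$ and $u,u'\in\mathcal G_1\setminus\{a\}$,
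$$y_i-y_g=h+O(\theta),\qquad y_u-y_a=\frac{\theta}{m-1}+O(\theta^2),\qquad y_u-y_{u'}=O(\theta^2).\tag{6}$$
The two members of a pair have the same row sum of $\mathbf F$ over $\mathcal G_1$, so that
$$y_{u_k^1}-y_{u_k^0}=\tfrac{\theta^2}{2}(F_{u_k^1g}-F_{u_k^0g})+O(\theta^4).\tag{7}$$
For $i\ne j$ in $I$, the squared distance between the rows of $\mathbf x(t)$ is
$$D_{ij}(t)=2+E_{ij}+2t(w_i-w_j)(y_i-y_j)+t^2(w_i-w_j)^2\|z\|^2+O(\theta^7).\tag{8}$$

In Steps 3 to 5 we take $t=\theta^3s$ with $-\gamma<s\le2^r$.

**Step 3: a single cluster grows in $I$.** The remote groups have diameter $O(\theta^3)$, so each is merged completely before any merge in $I$. Dissimilarities inside $I$ are bounded by a constant that does not depend on $\Lambda$. Those between different groups are at least $(\Lambda-O(1))^2$. For $\Lambda$ large, the algorithm therefore continues inside $I$ and stops when $I$ consists of two clusters.

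By (8), $D_{ij}=2-\theta H_{ij}+O(\theta^2)$. Suppose that $I$ currently consists of a cluster $A\ni a$, with weights $\omega$, and of singletons. For a singleton $u\notin A$ we have $\sum_i\omega_iD_{iu}=2-\theta\omega_a+O(\theta^2)$. This is $d(A,\{u\})$ for the average and weighted linkages. For the other three we use
$$\|c_A-x_u(t)\|^2=\sum_i\omega_iD_{iu}-\tfrac12\sum_{i,j}\omega_i\omega_jD_{ij}=1+\sum_i\omega_i^2-\theta\omega_a^2+O(\theta^2),\tag{9}$$
together with $\kappa\ge1$ and $\kappa(|A|,1)(1+\sum_i\omega_i^2)\le2$. In all five cases,
$$d(A,\{u\})\le2-\theta\omega_a^2+O(\theta^2),\qquad\omega_a\ge2^{-m}.$$
Two singletons outside $A$ have dissimilarity $2+O(\theta^2)$, which is larger. By induction, starting from $A=\{a\}$, every merge in $I$ adds one point to $A$. The pair is thus selected if and only if $g$ is the last point left outside $A$.

By (1) and the first equality in (9), the point added is one that minimizes the *score*
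$$\operatorname{sc}(u)=\sum_{i\in A}\frac{\omega_i}{\omega_a}D_{iu}(t).$$
Up to a term that does not depend on $u$, the score is $\theta^2\pi(u)+O(\theta^3)$, where
$$\pi(u)=\sum_{i\in A}\frac{\omega_i}{\omega_a}F_{iu}.$$
Consequently, $u$ is not added while some available $u'$ has $\pi(u')\le\pi(u)-1$.

**Step 4: the order of the merges.** At the start, $\pi(b)=\pi(g)=0$ and $\pi\ge1$ elsewhere. The first point added is therefore $b$ or $g$. By (6) and (8),
$$D_{ag}(t)-D_{ab}(t)=2\theta^3s\,h\,(w_a-w_g)+O(\theta^4).$$
By (4), it is $b$ whenever $s\ge\gamma$. If it is $g$, the pair is not selected. Assume from now on that it is $b$.

Let $k\le M$, and suppose that $A$ consists of $a$, $b$ and one member of each of the pairs $1,\dots,k-1$, added in that order. Then $\pi$ takes the following values:

- $l$ on both members of a pair $l\ge k$;
- $3M+l$ on the remaining member of a pair $l<k$;
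- $3M$ on the spare points;
- at least $M+1$ on $g$.

So the next point belongs to pair $k$. We call it $u_k^{\beta_k}$, and this defines $\beta_1,\dots,\beta_M$.

After these $M$ rounds, some points of $\mathcal G_1$ remain. They all have $\pi\in[3M,4M]$, and $\mathbf F$ vanishes between them.

If $\beta_M=0$, then $\pi(g)\le M+1+r\le2M$, so $g$ is added next. If $\beta_M=1$, then $\pi(g)\ge5M+1$. Adding the remaining points of $\mathcal G_1$ does not decrease $\pi(g)$ and does not change the other values, so $g$ is last. Hence the pair is selected if and only if $\beta_M=1$.

**Step 5: the choices evaluate the circuit.** We claim that, in round $k$,
$$\operatorname{sc}(u_k^1)-\operatorname{sc}(u_k^0)=\varepsilon\,\big[\sigma_ks+\ell_k(\beta_1,\dots,\beta_{k-1})+O(\theta)\big].\tag{10}$$
Insert (8) into the left side. The contributions of $\mathbf H$ and $\mathbf F$ cancel, and that of $\mathbf L$ is $\varepsilon\ell_k$. The last two terms of (8) contribute $O(\theta^6)=O(\varepsilon\theta)$. What remains is
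$$2\theta^3s\sum_{i\in A}\frac{\omega_i}{\omega_a}\Big[(w_{u_k^1}-w_i)(y_{u_k^1}-y_i)-(w_{u_k^0}-w_i)(y_{u_k^0}-y_i)\Big].$$

In Case I, (6) shows that the bracket is $O(\theta^2)$ for $i\ne a$. For $i=a$ it is $\theta(w_{u_k^1}-w_{u_k^0})/(m-1)+O(\theta^2)$. The whole expression is $\theta^4\sigma_ks+O(\theta^5)$.

In Case II, the bracket equals $(\bar w-w_i)(y_{u_k^1}-y_{u_k^0})$, which vanishes unless $i\in\{a,b\}$. By (7), the whole expression is $\theta^5\sigma_ks+O(\theta^7)$. This proves (10).

For $k\le r$, the right side of (10) is $\varepsilon\sigma_k[s-s_k+O(\theta)]$, with $\sigma_k<0$. So $\beta_k=1$ implies $s>s_k-\gamma$, and $\beta_k=0$ implies $s<s_k+\gamma$. Put $j_k=\sum_{l\le k}2^{r-l}\beta_l$. By induction from $k=0$,
$$j_k-\gamma<s<j_k+2^{r-k}+\gamma.$$
The input $j=j_r$ therefore satisfies $j-\gamma<s<j+1+\gamma$. If $s\in[j'+\gamma,j'+1-\gamma]$ for an integer $j'$, this forces $j=j'$.

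For $k>r$ we have $|\ell_k|\ge1+|\sigma_ks|$, so (10) has the sign of $\ell_k$. Thus $\beta_k$ is the NAND of its two inputs, and $\beta_M=f(j)$. Together with Step 4, this proves both inclusions in (3) on $(-\gamma,2^r]$.

**Step 6: no selection for $s\le-\gamma$.** Let $-1<t\le-\gamma\theta^3$, and suppose that the pair is selected at $\mathbf x(t)$. Note that $\theta^7=O(\theta|t|)$. Put $\xi_i=1+t(w_i-w_g)$ for $i\in\mathcal G_1$.

For $i\ne j$ in $\mathcal G_1$ we have $E_{ij}\ge-\theta$ and $y_i-y_j=O(\theta)$. Hence (6) and (8) give
$$D_{ij}(t)\ge2-\theta-O(\theta|t|),\qquad D_{ig}(t)=2+E_{ig}+h(\xi_i^2-1)+O(\theta|t|).\tag{11}$$
The first merge that involves a point of $I$ joins two singletons of $\mathcal G_1$. So each $D_{ig}(t)$ is at least the smallest $D_{ij}(t)$ within $\mathcal G_1$, and
$$h(\xi_i^2-1)\ge-\theta-E_{ig}-O(\theta|t|)\qquad\text{for all }i\in\mathcal G_1.\tag{12}$$
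In particular, $\xi_i^2\ge1/2$ for all $i$.

We next show that both signs occur among the $\xi_i$. Since $E_{ag}=-\theta$, inequality (12) gives $\xi_a^2-1\ge-O(\theta|t|)$. By (4), $\xi_a\le1-|t|$. If $\xi_a$ were non-negative, we would get $\xi_a^2-1\le-|t|$, a contradiction. So $\xi_a<0$. By (4) again, the mean of the $\xi_i$ is $1+t>0$, so some $\xi_i$ is positive.

Let $\xi_i>0>\xi_j$. From (11) and $D_{ij}(t)=2+h(\xi_i-\xi_j)^2+O(\theta)$, we obtain
$$\langle x_i(t)-x_g(t),\,x_j(t)-x_g(t)\rangle=\tfrac12(D_{ig}+D_{jg}-D_{ij})=1-h+h\,\xi_i\xi_j+O(\theta)<0.$$

As $\mathcal G_1$ ends up as one cluster, some merge joins a cluster $A$ on which $\xi>0$ to a cluster $B$ on which $\xi<0$. Averaging the last display with the weights $\omega^A_i\omega^B_j$ gives $\langle c_A-x_g(t),c_B-x_g(t)\rangle<0$. It follows that
$$\|c_A-x_g(t)\|<\|c_A-c_B\|.$$
Now $\kappa$ is non-decreasing in each argument and $v_{\{g\}}=0\le v_B$. So (1) yields $d(A,\{g\})<d(A,B)$. But $\{g\}$ is still a cluster at that time, so $A$ and $B$ could not have been merged. This contradiction completes the proof. ∎

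### A.3 Proofs of the remaining results of Section 3

Let $\mathbf x,\tau,T$ be given by Theorem 3.1, let $\zeta>0$, and put $\Phi=\zeta\|\mathbf x^T\nu\|_{\mathbf V}$. The matrices $\zeta\mathbf x(\tau s)$ all have the same half-line, and $\mathcal C$ is scale invariant. For $s_0\in T$, the pair is therefore selected at $\zeta\mathbf x(\tau s_0)$, and
$$p_{\mathbf U}\big(\zeta\mathbf x(\tau s_0)\big)=\frac{\int_{T\cap[s_0,\infty)}q}{\int_Tq},\qquad q(s)=(1+\tau s)^{p-1}e^{-\Phi^2(1+\tau s)^2/2}.\tag{13}$$
The decay rate of $q$ is the increasing function
$$\eta(s)=-(\log q)'(s)=\tau\Phi^2(1+\tau s)-\frac{\tau(p-1)}{1+\tau s}.$$
Recall that $0\le\tau s\le\gamma$ on $[0,2^r]$.

**Proof of Corollary 3.2.** Take $r=\lfloor m/4\rfloor-1$, $\gamma=1/4$, and the circuit whose only gate negates $\beta_r$. By (3), for $0\le j<2^r$, the point $j+1/2$ belongs to $T$ exactly when $j$ is even. So $T$ has at least $2^{r-1}$ components, and the same is true near $\mathbf x$.

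The map $\mathbf x\mapsto\mathbf x(\tau/2)$ is linear and invertible. The desired conclusion thus holds on a neighborhood of $\mathbf x(\tau/2)$, and on its positive multiples. Take $\boldsymbol\mu=\zeta\mathbf x(\tau/2)$ with $\zeta$ large. ∎

**Proof of Theorem 3.3.** The tractable case follows from Proposition 2.2. Otherwise $\mathbf U^{(n)}\notin\mathcal{HF}(n)$ for all large $n$, because principal submatrices of Huynh–Feldt matrices are Huynh–Feldt. Theorem 3.1 then applies to any circuit, for some $n$ polynomial in its size. Let $\psi$ be a formula in the variables $\beta_3,\dots,\beta_r$.

*Statement 1.* Let $f=1$ if $\beta_1=1$, or if $\beta_1=\beta_2=0$ and $\psi$ holds, and let $f=0$ otherwise. Take $\gamma=2^{-10n}/p$. Choose a power of two $\zeta$ such that $\tau\Phi^2\in[2n,8n]$. Then
$$\eta\ge n\ \text{ on }[0,\infty),\qquad\eta\le9n\ \text{ on }[0,2^r].\tag{14}$$
The instance is $\zeta\mathbf x(\tau s_*)$, where $s_*=2^{r-1}+\gamma$. By (3), $T$ contains $J=[s_*,s_*+1/2]$.

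If $\psi$ is unsatisfiable, then $T\subset[s_*-2\gamma,\infty)$. By (13) and (14),
$$1-p_{\mathbf U}\le\frac{2\gamma\,e^{18n\gamma}\,q(s_*)}{\frac12e^{-9n/2}\,q(s_*)}\le4\gamma e^{5n}\le2^{-n}.$$

If $\psi$ is satisfiable, then $T$ contains an interval of length $1/2$ inside $[0,2^{r-2}]\subset[0,s_*-1]$. On this interval $q\ge e^nq(s_*)$, while $\int_{s_*}^\infty q\le q(s_*)/n$. Hence $p_{\mathbf U}\le2e^{-n}/n\le2^{-n}$. This reduces satisfiability to the stated problem.

*Statement 2.* Let $f=1$ if $j\in\{0,2^r-1\}$, or if $(\beta_1,\beta_2)=(0,1)$ and $\psi$ holds, and let $f=0$ otherwise. Take $\gamma=2^{-r-7}/p$, and a power of two $\zeta$ such that $\Phi\in[1,2]$. On $[0,2^r]$ we have $|\eta|\le7p\tau$, so $q$ varies there by a factor of at most $e^{7p\gamma}$.

Let $P_1,P_2,P_3$ be the values of (13) at the points $1/4$, $3/4$ and $2^r-3/4$, which all belong to $T$. Let $Z$ be the number of assignments that satisfy $\psi$. By (3), $T$ contains $[1/4,3/4]$, and the length of $T\cap[3/4,2^r-3/4]$ is within $2^{r+1}\gamma$ of $Z+1/2$. Therefore
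$$\left|\frac{P_2-P_3}{P_1-P_2}-(2Z+1)\right|\le2^{r+4}p\gamma=\frac18.$$
Moreover, $P_1-P_2$ is at least the $\chi_p$ probability of a subinterval of $[1,3]$ of length $\tau/2$, and this is at least $2^{-\mathrm{poly}}$. Polynomially many digits of three $p$-values thus determine $Z$. Computing $Z$ is #P-complete [15]. ∎

**Proof of Theorem 3.4.** We keep the construction of Statement 1, with $n$ at least the length of $\psi$, and put $\eta_0=\tau\Phi^2$. Let $\tilde{\mathbf x}$ be uniform on the cube of half-width $\delta$ centered at $\mathbf x$. We decrease $\delta$, keeping its bit length polynomial, so that replacing $\mathbf x$ by $\tilde{\mathbf x}$ changes $\tau\Phi^2$ by at most $2^{-n}$. Then (3) and (14) hold for $\tilde{\mathbf x}$.

Independently, draw $S\in J$ with density proportional to $e^{-\eta_0s}$, and set
$$\mathbf Y=\zeta\tilde{\mathbf x}(\tau S).$$
The pair is selected at $\mathbf Y$ because $J\subset T$. The entries and the density of $\mathbf Y$ are bounded by $2^{\mathrm{poly}}$. Simulating $\tilde{\mathbf x}$ and $S$ with polynomially many digits therefore gives the first $N$ digits of $\mathbf Y$, except with probability at most $2^{-N}$.

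If $\psi$ is satisfiable, then $p_{\mathbf U}(\mathbf Y)\le2^{-n}$, because (13) is non-increasing in $s_0$ and $S\ge s_*$.

Suppose that $\psi$ is unsatisfiable, and fix $\tilde{\mathbf x}$. In the coordinate $s$, the null conditional law on the half-line of $\zeta\tilde{\mathbf x}$ has density proportional to $q\mathbb 1_T$. We compare it with the law of $S$:

- Its mass to the left of $J$ is at most $2^{-n}$, as shown above.
- Its mass to the right of $J$ is at most $\sum_{l\ge1}e^{-nl/2}$, by (14) and a comparison of $J+l/2$ with $J$.
- On $J$, we have $|\eta-\eta_0|\le2^{-n}+9n\gamma+p\gamma$.

The two laws are therefore within $o(1)$ in total variation, uniformly in $\tilde{\mathbf x}$.

A conditionally valid test has level $\alpha$ outside a set of half-lines that is negligible for the law of $\mathbf X$ given selection. The half-line of $\zeta\tilde{\mathbf x}$ almost surely avoids this set. Indeed, $\tilde{\mathbf x}$ has a density, $\mathbf X$ has a positive density, and selection has positive conditional probability on each of these half-lines. Averaging over $\tilde{\mathbf x}$ bounds the rejection probability by $\alpha+o(1)$. ∎
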